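# Exact Selection of the Number of Knots for a Generalized Additive Coefficient Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask whether the data can identify the number of knots that minimizes the realized Kullback–Leibler loss of a spline maximum likelihood estimator. The setting is a correctly specified generalized additive coefficient model with a bounded, non-degenerate design, splines of degree $p\ge1$, and candidate knot numbers of order $n^{1/(2p+3)}$. We propose a presmoothed form of Akaike's criterion (AIC). With probability tending to one, it selects exactly this random minimizer whenever the coefficient functions have Hölder smoothness above $p+3/2$. Suppose further that the knots are equally spaced and common to all functions, the design density is Hölder continuous of order $1/2$, and the risk-optimal number is interior to the search range. Then exact selection is uniformly possible if and only if the smoothness is at least $p+3/2$. For smoothness in $[p+1,p+3/2)$, the minimax excess loss, summed over the sample, has order $\{n^{1/(2p+3)}\log n\}^{1/2}$ in probability, and we find the limit of its constant at the threshold. AIC attains this order, but keeps an excess of the same order above the threshold.

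*Key words:* Akaike information criterion, generalized additive models, knots, minimax lower bound, model selection, phase transition, spline approximation

## 1. Introduction

The generalized additive coefficient model (GACM) of Xue & Liang (2010) contains the generalized additive and varying coefficient models as special cases. Building on Stone (1986), Huang (1998) and Xue & Yang (2006), they showed that its spline maximum likelihood estimator converges at the univariate rate when the number of knots has order $n^{1/(2p+3)}$. This leaves a growing number of rate-optimal candidates, among which they chose by AIC. The candidate one would like to use is the one whose fit is closest to the truth for the sample at hand. This paper asks whether it can be found.

The classical results are of first order. Shibata (1981) and Li (1987) gave conditions under which the selected loss divided by the smallest loss tends to one, and Burman (1990) treated generalized additive models. Shao (1997) distinguished this property from the stronger one of selecting the loss minimizer itself with probability tending to one.

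For non-parametric smoothing, the known second-order results point against the stronger property. The loss-optimal bandwidth of a second-order kernel cannot be estimated with relative error of smaller order than $n^{-1/10}$, however smooth the curve (Hall & Marron, 1987; Hall & Johnstone, 1992; see also Härdle *et al.*, 1988). For linear splines with $N$ knots, such an error would amount to about $N^{1/2}$ knots. Maillard (2021) found Brownian fluctuations of cross-validation near the optimal trigonometric model. For $k$ linear smoothers in Gaussian regression with oracle risk $r$, Cauchois *et al.* (2021) bounded the excess risk of unbiased risk tuning by a term of leading order $(r\log k)^{1/2}$.

We show that regression splines behave differently from kernels. Consider a correctly specified GACM, a degree $p\ge1$, and candidates of order $M=n^{1/(2p+3)}$. If the coefficient functions have smoothness above $p+3/2$, an explicit criterion finds the loss minimizer exactly (theorem 1). This needs no smoothness of the design density. It covers equally spaced and quantile knots, and allows a separate knot number for each function.

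The remaining results concern a common number of equally spaced knots, a Hölder continuous design density and an interior optimum. There, exact selection extends to smoothness $p+3/2$ and is impossible below it, where every selector incurs an excess loss of order $(M\log n)^{1/2}$ at some parameter (theorem 2). The constant in this bound is sharp as the smoothness rises to the threshold (theorem 3). Thus the minimax excess loss drops to zero by a jump of known size. AIC has the optimal order below the threshold and does not benefit from further smoothness (theorem 4).

The reason is that the spline spaces with $N$ and $N+1$ intervals are far apart. The noise in the loss is therefore rough in $N$, and separates the best candidate from all others by a gap of order almost $M^{1/2}$. This noise lies at high frequencies, where it can be observed if the signal is smooth enough. AIC contains the same noise with the opposite sign.

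The use of a pilot fit comes from double smoothing (Härdle *et al.*, 1992), and presmoothing has been used for model selection by Aerts *et al.* (2010). The contributions here are the exact identification of the random minimizer and the matching limits for all selectors.

Section 2 describes the model and section 3 the proposed criterion. Section 4 gives the limits of knot selection, section 5 treats AIC, and section 6 concludes. The Appendix contains the assumptions and proofs.

## 2. The model

We observe independent copies $(Y_i,\mathbf X_i,\mathbf T_i)$, $i\le n$, of $(Y,\mathbf X,\mathbf T)$, where $\mathbf X\in[0,1]^{d_2}$ and $\mathbf T\in\mathbb R^{d_1}$. Given the covariates, $Y$ has density $\exp\{l(\eta(\mathbf X,\mathbf T),y)\}$ with respect to a measure $\rho$, where

$$l(u,y)=B(u)y-C(u),\qquad \eta(\mathbf x,\mathbf t)=\sum_{l=1}^{d_1}\sum_{s=1}^{d_2}\alpha_{ls}(x_s)t_l. \tag{1}$$

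Intercepts are absorbed in the $\alpha_{ls}$. The mean function is $A=C'/B'$, the Fisher information is $w=B'A'$, and the Kullback–Leibler divergence is

$$\mathrm{KL}(u,u')=l\{u,A(u)\}-l\{u',A(u)\}.$$

Our assumptions cover logistic, probit and Poisson regression, and normal regression with known variance.

Fix $p\ge1$, and put $m=p+1$, $D=d_1d_2$ and $M=n^{1/(2m+1)}$. For $0\le\nu\le1$ and $\alpha\in C^m[0,1]$, let

$$\|\alpha\|_{m+\nu}=\max_{j\le m}\|\alpha^{(j)}\|_\infty+\sup_{x\ne y}\frac{|\alpha^{(m)}(x)-\alpha^{(m)}(y)|}{|x-y|^\nu}.$$

The class $\mathcal H(\nu,R)$ consists of the predictors (1) with $\max_{l,s}\|\alpha_{ls}\|_{m+\nu}\le R$. The smoothness assumed by Xue & Liang (2010) is $\nu=0$, and smoothness $p+3/2$ is $\nu=1/2$.

## 3. Polynomial spline estimation

Let $I_n$ be the set of integers in an interval with endpoints $\{c_1+o(1)\}M$ and $\{c_2+o(1)\}M$, where $0<c_1<c_2$. Xue & Liang (2010) used $c_1=0.5$ and $c_2=5$. A candidate $N$ is either one number in $I_n$, used for all functions, or an array $(N_{ls})\in I_n^D$.

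The space $\mathcal M_N$ consists of the predictors (1) in which $\alpha_{ls}$ is a $C^{p-1}$ spline of degree $p$ with $N_{ls}$ intervals. The knots are either equally spaced or placed at equally spaced sample quantiles of $X_s$, with the same rule for all candidates. Let $q_N=\dim\mathcal M_N$, and let $\hat\eta_N$ maximize the likelihood over $\mathcal M_N$. A fit is set to zero if no maximizer exists.

A subscript $i$ denotes evaluation at $(\mathbf X_i,\mathbf T_i)$. The loss of a candidate and the regret of a selector $\check N$ are

$$L(N)=2\sum_{i=1}^n\mathrm{KL}(\eta_i,\hat\eta_{N,i}),\qquad \mathrm{Reg}(\check N)=L(\check N)-\min_NL(N).$$

We also need the deterministic optimum for a common number of equally spaced knots. Let $\psi$ be the 1-periodic extension of the $m$th Bernoulli polynomial divided by $m!$, and define

$$\theta(\eta)=\int_0^1\psi^2\;\sum_{s=1}^{d_2}E\Big[w\{\eta(\mathbf X,\mathbf T)\}\Big\{\sum_{l}\alpha_{ls}^{(m)}(X_s)T_l\Big\}^2\Big]. \tag{2}$$

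The first-order risk $n\theta N^{-2m}+DN$ is minimized at $N_0=(2m\theta n/D)^{1/(2m+1)}$. This point is interior to the search range when $\theta$ belongs to

$$\Theta=\{\theta>0:c_1<(2m\theta/D)^{1/(2m+1)}<c_2\}.$$

Fix a compact interval $\Theta_0\subset\Theta$, and put

$$\mathcal F(\nu,R)=\{\eta\in\mathcal H(\nu,R):\theta(\eta)\in\Theta_0\},\qquad a_n=a_n(\eta)=(3DN_0\log N_0)^{1/2}.$$

On this class, $a_n\asymp(M\log n)^{1/2}$.

### 3.1. Knot number selection

Let $\tilde{\mathcal M}$ be the corresponding space of splines of degree $p+1$ with

$$K=\lceil M(\log n)^{-2/3}\rceil$$

equal intervals, and let $\tilde\eta$ be the maximum likelihood estimator in this pilot space. Let $\tilde P_N$ and $\tilde\Pi$ be the orthogonal projections of $\mathbb R^n$ onto the vectors $\{w(\tilde\eta_i)^{1/2}g_i\}_{i\le n}$ with $g\in\mathcal M_N$ and $g\in\tilde{\mathcal M}$, respectively. We propose the minimizer $\tilde N$ of the presmoothed criterion

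$$\mathrm{PC}(N)=2\sum_{i=1}^n\mathrm{KL}(\tilde\eta_i,\hat\eta_{N,i})+2\operatorname{tr}(\tilde P_N\tilde\Pi). \tag{3}$$

Up to a term free of $N$, this is AIC with two changes. Each fit is scored against the pilot means $A(\tilde\eta_i)$ instead of the responses, and a trace replaces the dimension. The candidates are still fitted to the original responses. The criterion does not depend on $\nu$ or $R$.

**Theorem 1**

(i) *Under the assumptions* (C1)–(C6) *in the Appendix, for every $\nu>1/2$ and each of the candidate families above,*

$$\inf_{\eta\in\mathcal H(\nu,R)}P_\eta(\tilde N\text{ is the unique minimizer of }L)\to1.$$

(ii) *Suppose also that the design density is Hölder continuous of order $1/2$* (C7) *and the knots are equally spaced with a common number* (C8). *Then the same holds over $\mathcal F(1/2,R)$.*

## 4. Limits of knot selection

Define

$$\gamma=1-\int_{\mathbb R}\Big\{\frac{x^{-2m}}{\sum_{k\in\mathbb Z}(x+k)^{-2m}}\Big\}^2dx,\qquad \kappa_p=m^{-1/2}-\gamma^{1/2}. \tag{4}$$

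Lemma A.6 shows that $0<\gamma<1/m$, so $\kappa_p>0$. For linear splines, $\gamma=(14-3\sqrt3)/70$ and $\kappa_1\approx0.35$.

**Theorem 2**

*Assume* (C1)–(C8). *Let $\eta_0$ have infinitely differentiable coefficient functions and $\theta(\eta_0)\in\Theta$, and let $0<\kappa<\kappa_p$. There are finite sets $\mathcal A_n$ of predictors, whose coefficient functions converge uniformly to those of $\eta_0$ in $\|\cdot\|_{m+\nu}$ for every $\nu<1/2$, such that*

$$\sup_{\check N}\min_{\eta\in\mathcal A_n}P_\eta\{\mathrm{Reg}(\check N)\le\kappa a_n\}\to0.$$

*The supremum is over all selectors, including randomized ones that know $\eta_0$ and the design distribution.*

Take $R$ and $\Theta_0$ so that $\mathcal F(1,R)$ contains such an $\eta_0$ in its interior. By theorems 1 and 2, the minimax probability of selecting the loss minimizer over $\mathcal F(\nu,R)$ tends to one if $\nu\ge1/2$ and to zero if $\nu<1/2$. The failure also occurs at fixed functions.

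**Corollary 1**

*Assume* (C1)–(C8), *and fix $\nu<1/2$, $0<\kappa<\kappa_p$ and a sequence of selectors. Within the $\|\cdot\|_{m+\nu}$-closure of the smooth arrays $(\alpha_{ls})$, a residual subset of the open set $\{\theta(\eta)\in\Theta\}$ satisfies $\limsup_nP_\eta(\mathrm{Reg}>\kappa a_n)=1$.*

The next theorem shows that $\kappa_p$ is the exact size of the jump at the threshold.

**Theorem 3**

*Assume* (C1)–(C8), *and fix $R$ and $\kappa>\kappa_p$. There are $\nu<1/2$ and a selector $\check N$ such that*

$$\inf_{\eta\in\mathcal F(\nu,R)}P_\eta\{\mathrm{Reg}(\check N)\le\kappa a_n\}\to1.$$

## 5. Comparison with AIC

Let $\hat N$ minimize $\mathrm{AIC}(N)=-2\sum_il(\hat\eta_{N,i},Y_i)+2q_N$.

**Theorem 4**

(i) *Under* (C1)–(C6), *there is a constant $C$ such that $\mathrm{Reg}(\hat N)\le C(M\log n)^{1/2}$ with probability tending to one, uniformly over $\mathcal H(0,R)$.*

(ii) *Under* (C1)–(C8), *uniformly over $\mathcal F(1/2,R)$,*

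$$\frac{\mathrm{Reg}(\hat N)}{a_n}\to\gamma^{1/2}+\frac{\gamma}{(\gamma+1/m)^{1/2}}\quad\text{in probability}.$$

*On the same class, every non-random sequence of candidates, even one depending on $\eta$, has regret at least $\{\gamma^{1/2}-o_p(1)\}a_n$.*

Part (i) and theorem 2 show that, under (C1)–(C8), the regret of AIC has the minimax order for $0\le\nu<1/2$. For $\nu\ge1/2$, part (ii) and theorem 1 show that (3) gives a strictly smaller loss than AIC with probability tending to one. It also improves on every non-random choice made with knowledge of $\eta$.

## 6. Conclusions

In the setting of section 4, half a derivative beyond the usual assumption is necessary and sufficient for selecting the loss-optimal number of knots. Below this threshold the regret of AIC cannot be improved in order. From the threshold on, one pilot fit removes the regret with probability tending to one.

The results concern the choice among fits of a given degree. As in the bandwidth literature, additional smoothness could instead be used to raise the degree. The proofs give only logarithmic rates for the probability of error, and we have not studied finite-sample performance. We have determined the minimax constant only in the limit $\nu\uparrow1/2$.

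## Appendix

### A.1. Notation and assumptions

(C1) *$B$ is three times continuously differentiable with $B'>0$, $C(u)=\log\int e^{B(u)y}\rho(dy)$ is finite on $\mathbb R$, and $\rho$ is not concentrated at one point.*

(C2) *$l(\cdot,y)$ is concave for $\rho$-almost every $y$.*

(C3) *$\mathbf X\in[0,1]^{d_2}$ and $\mathbf T$ is bounded.*

(C4) *$\mathbf X$ has a density bounded away from zero and infinity.*

(C5) *The eigenvalues of $E(\mathbf T\mathbf T^{\mathrm T}\mid\mathbf X)$ are bounded away from zero.*

(C6) *The conditional distribution of $Y$ is the one specified in section 2.*

(C7) *With respect to the product of Lebesgue measure and a finite measure, $(\mathbf X,\mathbf T)$ has a bounded density that is Hölder continuous of order $1/2$ in $\mathbf x$, uniformly in $\mathbf t$.*

(C8) *The knots are equally spaced, and all coefficient functions use the same $N\in I_n$.*

We assume (C1)–(C6) and $\eta\in\mathcal H(0,R)$ throughout. The predictor may depend on $n$, so all conclusions are uniform in $\eta$. Positive constants $c,C$ may change between occurrences, and $c_n$ denotes any random quantity free of $N$. Put $\delta=K/M$ and $h=M/\sqrt n$. Since $m\ge2$, we have $h\le M^{-3/2}$.

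Let $\langle g,g'\rangle=E\{w(\eta)gg'\}$, with norm $\|g\|$. For $g=\sum g_{ls}(x_s)t_l$, assumptions (C4) and (C5) bound $\|g\|^2$ below by $c\sum_l\int(\sum_sg_{ls})^2d\mathbf x$. That is,

$$\|g\|^2\ge c\sum_l\Big\{\Big(\sum_s\int g_{ls}\Big)^2+\sum_s\int\Big(g_{ls}-\int g_{ls}\Big)^2\Big\}. \tag{5}$$

Hence every element of our spline spaces has a representation with $\sum\int g_{ls}^2\le C\|g\|^2$, which we always use.

We use three standard facts on splines with knot spacings of order $1/k$ (de Boor, 2001). First, the squared $L_2$-norm of a spline is comparable to $1/k$ times the sum of its squared B-spline coefficients. Second, differentiation increases its norm by a factor of at most $Ck$. Third, there is a local quasi-interpolation projector, bounded in supremum norm. For degree $p$, its error at $x$ is at most $Ck^{-m}\sup_{|y-x|\le C/k}|\alpha^{(m)}(y)|$.

Call the design *regular* if the empirical and true means of

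$$1(X_s\in I)\quad\text{and}\quad w(\eta)T_lT_{l'}1(X_s\in I,\,X_{s'}\in I')$$

differ by at most $n^{-1/2}(\log n)^{1/4}$, for all indices and all intervals $I,I'$. These are bounded Vapnik–Chervonenkis classes, so the expected supremum of the difference is $O(n^{-1/2})$ (van der Vaart & Wellner, 1996, section 2.14). The design is therefore regular with probability tending to one. *All lemmas are conditional on a regular design.* On such a design, quantile knots have spacings of order $1/M$.

Write $[g]=\{w(\eta_i)^{1/2}g_i\}_{i\le n}\in\mathbb R^n$, and let $|\cdot|$ be the Euclidean norm. Put $V(g)=\sum_{l,s}\{|g_{ls}(0)|+\int|dg_{ls}|\}$. Expressing each $g_{ls}$ as an integral of indicators gives

$$\big|n^{-1}[g]^{\mathrm T}[g']-\langle g,g'\rangle\big|\le n^{-1/2}(\log n)^{1/4}V(g)V(g'). \tag{6}$$

In each candidate or pilot space, $V(g)\le CM\|g\|$ and $\|g\|_\infty\le CM^{1/2}\|g\|$. Thus, for $g$ and $g'$ in any two of these spaces,

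$$\big|n^{-1}[g]^{\mathrm T}[g']-\langle g,g'\rangle\big|\le CM^{-1/2}(\log n)^{1/4}\|g\|\|g'\|. \tag{7}$$

Let $P_N$ and $\Pi$ be the orthogonal projections onto $[\mathcal M_N]$ and $[\tilde{\mathcal M}]$, and let $Q_N=I-P_N$. Define

$$b_N=Q_N[\eta],\qquad e=(I-\Pi)[\eta],\qquad \xi_i=\frac{B'(\eta_i)\{Y_i-A(\eta_i)\}}{w(\eta_i)^{1/2}},$$

$$Z_N=\sum_{i\ne j}(P_N)_{ij}\xi_i\xi_j,\qquad H_N=2\xi^{\mathrm T}b_N.$$

The $\xi_i$ are independent and uniformly sub-exponential, with mean zero and variance one. Bernstein's inequality and proposition 1.1 of Götze *et al.* (2021) give, for a fixed vector $a$ and matrix $\mathbf A$,

$$\begin{aligned}P(|a^{\mathrm T}\xi|>t)&\le2\exp[-c\min\{t^2/|a|^2,\;t/|a|_\infty\}],\\ P(|\xi^{\mathrm T}\mathbf A\xi-\operatorname{tr}\mathbf A|>t)&\le2\exp[-c\min\{t^2/\|\mathbf A\|_F^2,\;(t/\|\mathbf A\|_{op})^{1/2}\}].\end{aligned} \tag{8}$$

Here $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms.

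There are only polynomially many candidates. Bounds on random remainders hold simultaneously for all of them, with probability tending to one. We write $\tilde O(x)$ for $O\{x(\log n)^C\}$.

### A.2. Technical lemmas

**Lemma A.1**

(i) *The diagonal entries of $P_N$ and $\Pi$ are at most $CM/n$. Also $|b_N|^2\le CM$ and $|b_N|_\infty\le Ch$.*

(ii) *$\|Q_N\Pi\|_{op}\le C\delta^m$.*

(iii) *If $\eta\in\mathcal H(\nu,R)$ with $\nu>0$, then $|e|_\infty\le Ch$, $|e|\le C\delta^{-m}M^{1/2}K^{-\nu}$ and $|Q_Ne|\le CM^{1/2}K^{-\nu}$.*

(iv) *$\|P_N-P_{N'}\|_F^2\ge cM$ whenever $N\ne N'$.*

*Proof.* (i) The first claim follows from (7) and $\|g\|_\infty\le CM^{1/2}\|g\|$. For the others, choose $g\in\mathcal M_N$ with $\|\eta-g\|_\infty\le CM^{-m}$, write $b_N=[\eta-g]-P_N[\eta-g]$, and use $nM^{-2m}=M$.

(ii) Let $g\in\tilde{\mathcal M}$. On a pilot interval $I$, the derivative $g_{ls}^{(m)}$ is a constant whose square is at most $CK^{2m+1}\int_Ig_{ls}^2$. Each such interval contains at most $Cn/K$ of the $X_{is}$. Quasi-interpolation in $\mathcal M_N$ therefore gives $|Q_N[g]|^2\le Cn\delta^{2m}\|g\|^2$. Now use (7).

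(iii) The pilot quasi-interpolants satisfy $\|\alpha_{ls}-g_{ls}\|_\infty\le CK^{-m-\nu}$. Comparison with the Taylor polynomial on each interval then gives $\|(\alpha_{ls}-g_{ls})^{(m)}\|_\infty\le CK^{-\nu}$. The first two claims follow as in (i). For the third, write

$$Q_Ne=Q_N[\eta-g]-Q_N\Pi[\eta-g].$$

Bound the first term by quasi-interpolation in $\mathcal M_N$ and the second by (ii).

(iv) By symmetry, assume $k=N_{ls}>k'=N'_{ls}$ for some $(l,s)$. The fractional parts of $jk'/k$, $1\le j\le k$, are uniform on a subgroup of the circle of order at least two. At least a third of them therefore lie in $[1/4,3/4]$.

The knots $x_j$ of the finer grid satisfy $F(x_j)=j/k+o(1/M)$, and likewise for the coarser grid. Here $F$ is the identity or the distribution function of $X_s$, and is bi-Lipschitz. Hence at least $k/3$ knots of the finer grid are at distance at least $c/M$ from every knot of the coarser one.

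Keep $cM$ of these knots, with indices more than $2m$ from each other and from the ends. Let $\mathsf B_j$ be the B-spline whose support starts at $x_j$, and put $u=\sum u_j\mathsf B_j$. On $(x_j-c/M,x_j+c/M)$, every spline on the coarser grid is a polynomial of degree $p$. On that interval, $u$ equals $u_j\{M(x-x_j)\}_+^p$ times a factor bounded away from zero. The squared $L_2$-distance from $u$ to the coarser spline space is thus at least $c\sum u_j^2/M\ge c\int u^2$.

By (5), the functions $g=u(x_s)t_l$ make an angle at least $c$ with $\mathcal M_{N'}$. By (7), the same is true of the corresponding vectors. Hence $|(P_N-P_{N'})[g]|\ge c|[g]|$ on a subspace of dimension at least $cM$. ∎

For the next lemma, put $\mathrm{RSS}(N)=\min_{g\in\mathcal M_N}\sum_iw(\tilde\eta_i)(\tilde\eta_i-g_i)^2$.

**Lemma A.2**

*We have*

$$\begin{aligned}L(N)&=|b_N|^2+q_N+Z_N+\tilde O(M^{1/4}),\\ \mathrm{AIC}(N)&=c_n+|b_N|^2+q_N-Z_N+H_N+\tilde O(M^{1/4}).\end{aligned} \tag{9}$$

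*If $\eta\in\mathcal H(\nu,R)$ with $\nu>1/4$, then*

$$\mathrm{PC}(N)=c_n+L(N)-2e^{\mathrm T}b_N+O\{M^{1/2}(\log n)^{-5/6}\}, \tag{10}$$

$$\mathrm{RSS}(N)=c_n+|b_N|^2-2e^{\mathrm T}b_N-\operatorname{tr}(\tilde P_N\tilde\Pi)+O\{M^{1/2}(\log n)^{-5/6}\}. \tag{11}$$

*Proof.* Let $(P,b)$ be $(P_N,b_N)$ or, when $\nu>0$, $(\Pi,e)$. An element $g$ of the corresponding space has $v=[g-\eta]=z-b$, with $z$ in the range of $P$. By (8), $|P\xi|\le CM^{1/2}$. On the ball $|z-P\xi|\le1$, we therefore have $|v|^2\le CM$ and $|v|_\infty\le Ch$. As $\max_i|Y_i|=\tilde O(1)$, Taylor's formula gives

$$\sum_i\{l(g_i,Y_i)-l(\eta_i,Y_i)\}=\xi^{\mathrm T}v-\tfrac12|v|^2+\sum_ik_i\xi_iv_i^2+\tilde O(hM),$$

with bounded non-random $k_i$.

To bound the last sum, append the column $b/M^{1/2}$ to an orthonormal basis of the range of $P$. The rows $u_i$ of the resulting matrix satisfy $|u_i|^2\le CM/n$. Applying (8) to each entry,

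$$\Big\|\sum_ik_i\xi_iu_iu_i^{\mathrm T}\Big\|_F=\tilde O\Big\{\Big(\sum_i|u_i|^4\Big)^{1/2}\Big\}=\tilde O(h).$$

So that sum is also $\tilde O(hM)$, uniformly on the ball. Twice the log-likelihood ratio there equals

$$|P\xi|^2-|z-P\xi|^2-2\xi^{\mathrm T}b-|b|^2+\tilde O(M^{-1/2}). \tag{12}$$

By concavity, a maximizer exists, and every maximizer has $|z-P\xi|=\tilde O(M^{-1/4})$.

If $u$ and $u'$ are within $Ch$ of $\eta_i$, then $2\mathrm{KL}(u,u')=w(\eta_i)(u-u')^2\{1+O(h)\}$. Also $|P_N\xi|^2=q_N+Z_N+\tilde O(h)$, by (8) applied to the diagonal of $P_N$. Together with (12), these facts prove (9).

Replacing $w(\eta_i)$ by $w(\tilde\eta_i)$ changes each projection by $O(h)$ in operator norm, and hence the trace in (3) by $O(hM)$. Therefore

$$\mathrm{PC}(N)=|P_N\xi-b_N-\Pi\xi+e|^2+2\operatorname{tr}(P_N\Pi)+\tilde O(M^{1/4}).$$

Expand the square and use $P_N\Pi=\Pi-Q_N\Pi$. Then $\mathrm{PC}(N)-L(N)+2e^{\mathrm T}b_N$ equals

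$$c_n+2\{\xi^{\mathrm T}Q_N\Pi\xi-\operatorname{tr}(Q_N\Pi)\}+2\xi^{\mathrm T}\Pi b_N+2\xi^{\mathrm T}P_Ne+\tilde O(M^{1/4}).$$

By lemma A.1, both $\|Q_N\Pi\|_F$ and $|\Pi b_N|=|\Pi Q_Nb_N|$ are at most $C\delta^2M^{1/2}$, and $|\Pi b_N|_\infty\le Ch$. By (8), the two terms involving them are

$$O\{\delta^2(M\log n)^{1/2}\}=O\{M^{1/2}(\log n)^{-5/6}\}.$$

Finally, $\xi^{\mathrm T}P_Ne=\tilde O(|e|)=\tilde O(M^{1/4})$. This proves (10).

In the same way, $\mathrm{RSS}(N)=|b_N-Q_Ne+Q_N\Pi\xi|^2+\tilde O(M^{1/4})$. Here $|Q_Ne|^2=\tilde O(M^{1-2\nu})$ and $E|Q_N\Pi\xi|^2=\operatorname{tr}\Pi-\operatorname{tr}(P_N\Pi)$. The same bounds on the centred terms give (11). ∎

The next lemma uses the Slepian–Stein interpolation, as in Chernozhukov *et al.* (2013). Related results for quadratic forms are in Koike (2019).

**Lemma A.3**

*Let $S_k=\xi^{\mathrm T}\mathbf A_k\xi+a_k^{\mathrm T}\xi$, $k\le n^C$, where $\mathbf A_k$ is symmetric with zero diagonal, $\|\mathbf A_k\|_{op}\le CM^{-1/2}$ and $\|\mathbf A_k\|_F+|a_k|\le C$. Suppose that the rows of $\mathbf A_k$ and the entries of $a_k$ have norm at most $C(M/n)^{1/2}$. Let $G$ be centred Gaussian with the covariance matrix $\Sigma$ of $S$.*

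*If $F$ is smooth and the absolute values of its partial derivatives of orders one to three sum to at most $(\log n)^C$, then $EF(S)-EF(G)\to0$.*

*Proof.* Put $u_k=\mathbf A_k\xi+a_k$ and $v_k=2\mathbf A_k\xi+a_k$. Then $S_k=\sum_i\xi_iu_{ki}$ and $S=S^{(i)}+\xi_i(v_{ki})_k$, where $S^{(i)}$, $u_{ki}$ and $v_{ki}$ do not involve $\xi_i$.

Take $G$ independent of $\xi$, and let $F_t(x)=F(\sqrt t\,x+\sqrt{1-t}\,G)$. Expand $\partial_kF_t$ about $S^{(i)}$, use $E\xi_i=0$ and $E\xi_i^2=1$, and then replace $S^{(i)}$ by $S$ in the second derivatives. By (8), $\max_k(|u_{ki}|+|v_{ki}|)$ has third moment $\tilde O\{(M/n)^{3/2}\}$. Hence

$$E\sum_kS_k\partial_kF_t(S)=E\sum_{k,j}u_k^{\mathrm T}v_j\,\partial_{kj}F_t(S)+t^{3/2}\tilde O(M^{3/2}n^{-1/2}).$$

We have $Eu_k^{\mathrm T}v_j=2\operatorname{tr}(\mathbf A_k\mathbf A_j)+a_k^{\mathrm T}a_j=\Sigma_{kj}$. Since $\|\mathbf A_k\mathbf A_j\|_F+|\mathbf A_ka_j|\le CM^{-1/2}$, (8) gives

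$$E\max_{k,j}|u_k^{\mathrm T}v_j-\Sigma_{kj}|=\tilde O(M^{-1/2}).$$

Gaussian integration by parts now yields

$$\frac d{dt}EF_t(S)=\frac1{2t}E\Big\{\sum_kS_k\partial_kF_t(S)-\sum_{k,j}\Sigma_{kj}\partial_{kj}F_t(S)\Big\}=\tilde O(M^{-1/2}).$$

Integrate over $0<t<1$. ∎

**Lemma A.4**

*With probability tending to one, the best candidate has a loss smaller than that of every other candidate by at least $\frac12M^{1/2}(\log n)^{-2/3}$.*

*Proof.* We use the overlap identity familiar from Gaussian spin glasses; see Chatterjee (2014). Put $\beta=(\log n)^{2/3}$ and $S_N=-Z_N/M^{1/2}$. Define probability weights and a test function by

$$\pi_N(x)\propto\exp[\beta\{x_N-(|b_N|^2+q_N)/M^{1/2}\}],\qquad F=1-\sum_N\pi_N^2.$$

The absolute partial derivatives of $F$ of order $j\le3$ sum to at most $C\beta^j$, so lemma A.3 applies. By lemma A.1, the corresponding Gaussian vector has bounded variances, and for $N\ne N'$,

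$$\operatorname{var}(G_N-G_{N'})=2\|P_N-P_{N'}\|_F^2/M-o(1)\ge c.$$

Integration by parts gives

$$C(\log n)^{1/2}\ge E\sum_N\pi_N(G)G_N=\frac\beta2E\sum_{N,N'}\pi_N\pi_{N'}\operatorname{var}(G_N-G_{N'})\ge c\beta\,EF(G).$$

Thus $EF(S)\to0$. If two candidates are within $M^{1/2}/\beta$ of the minimum of $|b_N|^2+q_N+Z_N$, then $F(S)\ge1-\max_N\pi_N(S)\ge1/4$. This event therefore has probability tending to zero, and (9) completes the proof. ∎

For the remaining lemmas, assume also (C7) and (C8), and that $\theta(\eta)$ stays in a compact subset of $\Theta$. We use an auxiliary predictor $\eta^\circ$, with coefficient functions $\alpha^\circ_{ls}$, such that

$$\|\alpha^\circ_{ls}\|_{m+1/4}\le C,\qquad \|\alpha_{ls}^{\circ(m+1)}\|_\infty\le CM^{1/2},\qquad \|\alpha^\circ_{ls}-\alpha_{ls}\|_m\to0,\qquad |v|\le M^{1/30}, \tag{13}$$

where from now on $v=[\eta-\eta^\circ]$.

Such a predictor exists when $\eta\in\mathcal H(1/2-\zeta,R)$ and $\zeta\ge0$ is small. To construct it, extend each $\alpha_{ls}$ beyond $[0,1]$ by its Taylor polynomials of degree $m$ at the endpoints. Convolve with a smooth compactly supported kernel whose moments of orders $1,\dots,m$ vanish, using bandwidth $M^{-1/(1+2\zeta)}$. This gives (13), with

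$$|v|\le C\sqrt n\,M^{-(m+1/2-\zeta)/(1+2\zeta)}\le CM^{(2m+2)\zeta}. \tag{14}$$

Let $\theta^\circ$ be (2) with the derivatives of $\eta^\circ$ and the weight $w(\eta)$. Let $N^\circ$ minimize $\mu(N)=n\theta^\circ N^{-2m}+DN$ over the positive reals. Then $N^\circ/N_0\to1$, and on $I_n$,

$$\Delta(N):=\mu(N)-\mu(N^\circ)\asymp(N-N^\circ)^2/M.$$

Put

$$b_N^\circ=Q_N[\eta^\circ],\qquad r_N(\mathbf x,\mathbf t)=N^{-m}\sum_{l,s}\psi(Nx_s)\alpha_{ls}^{\circ(m)}(x_s)t_l.$$

Finally, let $W(\mathbf x)$ be $E\{w(\eta)\mathbf T\mathbf T^{\mathrm T}\mid\mathbf X=\mathbf x\}$ times the density of $\mathbf X$. It is uniformly positive definite and Hölder continuous of order $1/2$.

**Lemma A.5**

(i) *$|b_N^\circ-[r_N]|\le C(\log n)^{1/4}$ and $|b_N^\circ|^2=n\theta^\circ N^{-2m}+o(a_n)$.*

(ii) *If $0<|N-N'|\le2M^{4/5}$, then $|b_N^{\circ\mathrm T}b_{N'}^\circ|\le CM(|N-N'|^{-1/4}+M^{-1/10})$.*

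(iii) *If $|z|\le M^{1/30}$, the set*

$$\mathcal E(z)=\{N:|N-N^\circ|\le M^{4/5},\ |z^{\mathrm T}b_N^\circ|\ge M^{1/2}/\log n\}$$

*has at most $C(|z|\log n)^8$ elements.*

*Proof.* (i) The first step is the expansion of Barrow & Smith (1978). For any $x_0$, the function $(x-x_0)^m/m!-N^{-m}\psi(Nx)$ is a spline of degree $p$ with knots $j/N$. By (13) and Taylor's formula, $\alpha_{ls}^\circ-N^{-m}\alpha_{ls}^{\circ(m)}\psi(N\cdot)$ is thus within $CM^{-m-1/2}$ of a spline on $|x-x_0|\le C/M$. The local projector gives one spline with this accuracy on all of $[0,1]$. Hence $|b_N^\circ-Q_N[r_N]|\le C$.

If $\chi$ is 1-periodic with mean zero and $k\ge1$ is an integer, then

$$\Big|\int_0^1u(x)\chi(kx)\,dx\Big|\le\|\chi\|_\infty\sup_{|x-y|\le1/k}|u(x)-u(y)|. \tag{15}$$

Also $\int\psi(Nx)\mathsf B_j(x)\,dx=0$ for each interior B-spline, since its translates sum to one. The functions $W$ and $\alpha_{ls}^{\circ(m)}$ vary by $O(M^{-1/2})$ over distances $O(1/M)$.

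Use this orthogonality for the term of $r_N$ in $x_s$, and (15) for the other terms. We obtain $\langle r_N,\mathsf B_j(x_s)t_l\rangle=O(M^{-m-3/2})$ for interior B-splines. For the boundedly many others, the bound is $O(M^{-m-1})$. B-spline stability then gives

$$|\langle r_N,g\rangle|\le Cn^{-1/2}\|g\|\qquad(g\in\mathcal M_N).$$

Since $V(r_N)\le CM^{1-m}$, (6) shows that $|P_N[r_N]|\le C(\log n)^{1/4}$. This proves the first claim. A second use of (6) gives

$$b_N^{\circ\mathrm T}b_{N'}^\circ=n\langle r_N,r_{N'}\rangle+O\{M^{1/2}(\log n)^{1/4}\}. \tag{16}$$

By (15), $\|r_N\|^2=N^{-2m}\{\theta^\circ+O(M^{-1/2})\}$, which completes (i).

(ii) In $(NN')^m\langle r_N,r_{N'}\rangle$, terms involving two different coordinates are $O(M^{-1/2})$ by (15). The others have the form $\int u(x)\psi(Nx)\psi(N'x)\,dx$, with $u$ Hölder continuous of order $1/4$.

The function $\psi$ has mean zero and Fourier coefficients $O(|k|^{-m})$. Truncating its series at $|k|\le M^{1/10}$ costs $O(M^{-1/10})$. Every remaining frequency $jN+kN'$ has modulus at least $|N-N'|$. Indeed, this is clear if $j=-k$, and otherwise the modulus is at least $N-2M^{9/10}$. Now apply (15) and (16).

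(iii) Let $k=|\mathcal E(z)|$. By (ii), the Gram matrix of $(b_N^\circ)_{N\in\mathcal E(z)}$ has absolute row sums at most $CM(k^{3/4}+kM^{-1/10})$. Therefore

$$kM/(\log n)^2\le C|z|^2M(k^{3/4}+kM^{-1/10}).$$

The last term can be absorbed on the left, and the claim follows. ∎

**Lemma A.6**

*Uniformly over distinct $N,N'$ within $M^{4/5}$ of $N^\circ$,*

$$\operatorname{tr}(P_NP_{N'})=(1-\gamma)DN^\circ+o(M).$$

*Moreover, $0<\gamma<1/m$.*

*Proof.* By (7), we may replace $P_N$ by the projection $\mathcal P_N$ onto $\mathcal M_N$ for $\langle\cdot,\cdot\rangle$, at a cost of $o(M)$.

Let $\phi$ be the Battle–Lemarié spline of degree $p$ with integer knots (Daubechies, 1992, section 5.4). It decays exponentially and has orthonormal integer translates. The squared modulus of its Fourier transform at frequency $2\pi x$ is $\omega(x)=x^{-2m}/\sum_k(x+k)^{-2m}$.

Let $W_s(x_s)$ be the integral of $W$ over the other coordinates, and consider the $DN$ elements

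$$N^{1/2}\phi(Nx_s-j)\{W_s(j/N)^{-1/2}\mathbf t\}_l,\qquad1\le j\le N, \tag{17}$$

of $\mathcal M_N$. Let $\mathbf G_{NN'}$ be the matrix of inner products between the systems for $N$ and $N'$, allowing $N=N'$. We claim that $\|\mathbf G_{NN'}-I_D\otimes\Gamma\|_F=O(1)$, where

$$\Gamma_{jk}=(NN')^{1/2}\int_{\mathbb R}\phi(Nx-j)\phi(N'x-k)\,dx.$$

The $O(M^2)$ entries with $s\ne s'$ are each $O(1/M)$. For $s=s'$, the error in an entry is at most

$$C\exp(-cM|j/N-k/N'|)\,[M^{-1/2}+\exp\{-c\min(j,N-j)\}].$$

Summing squares proves the claim.

Let $\mathcal R_N$ be the sum of the operators $g\otimes g$ over the functions (17). Since $q_N=DN+O(1)$,

$$\operatorname{tr}(\mathcal P_N-\mathcal R_N)^2=q_N-DN+\|\mathbf G_{NN}-I\|_F^2=O(1).$$

Consequently,

$$\operatorname{tr}(\mathcal P_N\mathcal P_{N'})=\|\mathbf G_{NN'}\|_F^2+O(M^{1/2})=D\|\Gamma\|_F^2+O(M^{1/2}).$$

Extending $k$ to all integers changes $\|\Gamma\|_F^2$ by $O(1)$. Since $N/N'\to1$ and dilation is continuous in $L_2$, Bessel's inequality gives, uniformly in $j$,

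$$\sum_{k\in\mathbb Z}\Gamma_{jk}^2=\Omega(jN'/N)+o(1),\qquad \Omega(y)=\sum_{k\in\mathbb Z}\Big\{\int\phi(u-y)\phi(u-k)\,du\Big\}^2.$$

The function $\Omega$ is continuous and 1-periodic. For $N\ne N'$, the points $jN'/N$ modulo one are uniform on a subgroup of order at least $N/|N-N'|\to\infty$. Hence $\|\Gamma\|_F^2/N\to\int_0^1\Omega$. By Plancherel's theorem, this limit is $\int\omega^2=1-\gamma$.

Since $\int\omega=1$ and $0<\omega<1$ almost everywhere, $\gamma>0$. Using $\omega^2\ge1-2(1-\omega)$ on $[-1/2,1/2]$,

$$\gamma\le4\int_0^{1/2}\sum_{k\ne0}\Big(\frac{x}{x+k}\Big)^{2m}dx.$$

The term $k=-1$ contributes $4\int_0^1r^{2m}(1+r)^{-2}dr\le1/(2m)$. The other integrands increase in $x$, so they contribute at most

$$4\sum_{j\ge1}(2j+1)^{-2m}\le0.06\cdot9^{2-m}<1/(2m).\qquad∎$$

**Lemma A.7**

*Put $d_N=2v^{\mathrm T}b_N^\circ$ and $L^\circ(N)=L(N)-\mu(N^\circ)$. Uniformly in $N$,*

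$$\begin{aligned}L^\circ(N)&=\Delta(N)+d_N+Z_N+o_p(a_n),\\ \mathrm{AIC}(N)&=c_n+\Delta(N)+d_N-Z_N+H_N+o_p(a_n).\end{aligned} \tag{18}$$

*For fixed $(s,t)\ne(0,0)$ and $\lambda>0$,*

$$\max_N\{sZ_N+tH_N-\lambda\Delta(N)\}=a_n\{(s^2\gamma+t^2/m)^{1/2}+o_p(1)\}. \tag{19}$$

*For any set $\mathcal E$ of candidates that is fixed given the design,*

$$\max_{N\in\mathcal E}(|Z_N|+|H_N|)\le C\{M\log(1+|\mathcal E|)\}^{1/2}+O_p(M^{1/2}). \tag{20}$$

*Proof.* Since $b_N=b_N^\circ+Q_Nv$, (18) follows from (9) and lemma A.5(i). Inequality (20) follows from (8), lemma A.1(i) and a union bound.

For (19), let $\mathcal W=\{N:|N-N^\circ|\le M^{3/4}\log n\}$. Let $\mathcal J$ consist of the multiples of $\lceil3\log n\rceil$ within $M^{3/4}$ of $N^\circ$. Both sets have log-cardinality asymptotic to $\frac34\log N_0$. On $\mathcal J$ we have $\Delta=o(a_n)$. Outside $\mathcal W$ we have $\Delta/a_n\to\infty$, so those candidates can be discarded by (20).

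The average $\bar Z$ of $Z_N$ over $\mathcal W$ is $O_p(M^{1/2})=o_p(a_n)$. Every $Z_N$ is uncorrelated with every $H_{N'}$. By lemmas A.5 and A.6, the variables $s(Z_N-\bar Z)+tH_N$, $N\in\mathcal W$, have variances

$$2DN_0(s^2\gamma+t^2/m)\{1+o(1)\},$$

and their pairwise correlations on $\mathcal J$ tend uniformly to zero. For a Gaussian vector with these covariances, a union bound on $\mathcal W$ and Slepian's inequality on $\mathcal J$ show that both maxima equal the right side of (19).

To transfer this conclusion, divide the variables by $M^{1/2}$. Apply lemma A.3 to a smooth step function of $(\log n)^{-1}\log\sum_Nn^{x_N}$, which differs from $\max_Nx_N$ by $O(1)$. ∎

### A.3. Proof of theorem 1

(i) If $\nu>1/2$, lemma A.1 gives

$$|e^{\mathrm T}b_N|\le|Q_Ne||b_N|\le CMK^{-\nu}=o(M^{1/2}/\log n).$$

By (10), $\mathrm{Reg}(\tilde N)=O\{M^{1/2}(\log n)^{-5/6}\}$. This is smaller than the gap in lemma A.4, so $\tilde N$ is the unique minimizer of $L$ with probability tending to one.

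(ii) Take $\zeta=0$ in (14), so that $|v|\le C$ and $d_N=o(a_n)$. Lemma A.1 now gives $|e|=\tilde O(1)$ and

$$|e^{\mathrm T}b_N|\le CM^{1/2}(\log n)^{1/3}=o(a_n).$$

By (10), (18) and (19), both $\tilde N$ and the minimizer of $L$ satisfy

$$\Delta(N)+Z_N=-\{\gamma^{1/2}+o_p(1)\}a_n.$$

By lemma A.5(iii), $|\mathcal E(e)|=\tilde O(1)$. So (20) shows that, with probability tending to one, both candidates lie within $M^{4/5}$ of $N^\circ$ and outside $\mathcal E(e)$. At both of them,

$$|e^{\mathrm T}b_N|\le M^{1/2}/\log n+|e||v|.$$

Thus (10) again gives $\mathrm{Reg}(\tilde N)=O\{M^{1/2}(\log n)^{-5/6}\}$, and lemma A.4 applies. ∎

### A.4. Proofs of theorem 2 and corollary 1

We lower the bias of one candidate $J$ by a perturbation too weak for $J$ to be located.

*Step 1 (the alternatives).* Fix a small $\varepsilon>0$ and take $\eta^\circ=\eta_0$. Let $\mathcal J$ be the multiples of $\lceil3\log n\rceil$ within $M^{3/4}$ of the value of $N_0$ at $\eta_0$.

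For $J\in\mathcal J$, obtain $u_J$ from $\theta(\eta_0)^{-1/2}J^mr_J$ by replacing $\psi$ with a fixed partial sum of its Fourier series. Choose the partial sum so that this changes the function by at most $\varepsilon/\sup w(\eta_0)^{1/2}$ in supremum norm. Put

$$\tau=(1-2\varepsilon)(\tfrac32\log M)^{1/2},\qquad \eta_J=\eta_0-\tau n^{-1/2}u_J,\qquad\mathcal A_n=\{\eta_J:J\in\mathcal J\}.$$

The coefficient functions of $\eta_J-\eta_0$ have $\|\cdot\|_{m+\nu}$-norm $O(\tau M^{\nu-1/2})$, which tends to zero for $\nu<1/2$.

*Step 2 (the loss).* Under $\eta=\eta_J$, condition (13) holds with $v=-\tau n^{-1/2}[u_J]$. Also $\theta^\circ=\theta(\eta_0)+O(\tau n^{-1/2})$, so $\Delta(J)=O(M^{1/2})$. By lemma A.5(i),

$$\big|v+\tau b_J^\circ/|b_J^\circ|\big|\le\tau\{\varepsilon+o(1)\}.$$

For $|N-N^\circ|\le M^{4/5}$, we have $|b_N^\circ|^2\sim DN_0/(2m)$, and hence $2\tau|b_N^\circ|\sim(1-2\varepsilon)m^{-1/2}a_n$. It follows that

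$$d_J\le-\{1-3\varepsilon-o(1)\}m^{-1/2}a_n.$$

For $N$ in the same range with $|N-J|\ge\log n$, lemma A.5(ii) gives $|d_N|\le\{\varepsilon+o(1)\}m^{-1/2}a_n$. Outside that range, $|d_N|\le Ca_n\le\Delta(N)/2$.

Since $Z_J=O_p(M^{1/2})$, (18) and (19) now give, uniformly in $J$,

$$\min_{|N-J|\ge\log n}L(N)-L(J)\ge\{(1-4\varepsilon)m^{-1/2}-\gamma^{1/2}-o_p(1)\}a_n. \tag{21}$$

For small $\varepsilon$, the constant exceeds $\kappa$.

*Step 3 (locating $J$).* This step is unconditional, and is the usual change-of-measure argument for a strong converse. For any selector, the events $E_J=\{|\check N-J|<\log n\}$, $J\in\mathcal J$, are disjoint.

Under $\eta_J$, the log-likelihood ratio against $\eta_0$ has variance $O(\tau^2)$. For large $n$, its mean is

$$\tfrac12\tau^2\|u_J\|^2\{1+o(1)\}\le(1-\varepsilon)^2\log|\mathcal J|,$$

because $\|u_J\|\le1+\varepsilon+o(1)$. By Chebyshev's inequality, it exceeds $(1-\varepsilon)\log|\mathcal J|$ with probability $o(1)$. Therefore

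$$\frac1{|\mathcal J|}\sum_JP_{\eta_J}(E_J)\le o(1)+|\mathcal J|^{-\varepsilon}\sum_JP_{\eta_0}(E_J)\to0,$$

uniformly over selectors. With (21), this proves theorem 2.

For the corollary, fix a large $n$. For fixed data, the regret is continuous in the array $(\alpha_{ls})$. So is $a_n$, and $P_\eta$ is continuous in total variation. Hence $P_\eta(\mathrm{Reg}>\kappa a_n)$ is lower semicontinuous. For each large $k$, the set on which this probability exceeds $1-1/k$ for some $n\ge k$ is therefore open in $\{\theta(\eta)\in\Theta\}$. It is dense by theorem 2, and Baire's theorem completes the proof. ∎

### A.5. Proof of theorem 3

Fix $0<\varepsilon<\gamma^{1/2}$ with $\kappa_p+2\varepsilon<\kappa$. Let $\nu=1/2-\zeta$, take $\eta^\circ$ as in (14), and put $\mathcal E=\mathcal E(v)$.

By lemma A.5(iii), $\log(1+|\mathcal E|)\le C\zeta\log n$ for large $n$, with $C$ free of $\zeta$. By (20), we can fix $\zeta>0$ so small that

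$$\max_{N\in\mathcal E}(|Z_N|+|H_N|)\le\varepsilon a_n \tag{22}$$

with probability tending to one. Off $\mathcal E$, we have $d_N=o(a_n)$ if $|N-N^\circ|\le M^{4/5}$, and $|d_N|\le CM^{8/15}\le\Delta(N)/2$ otherwise.

*Step 1 (the selector).* Define the statistics

$$\hat Z_N=\mathrm{PC}(N)-\mathrm{RSS}(N)-\operatorname{tr}(\tilde P_N\tilde\Pi)-q_N,\qquad U_N=\mathrm{AIC}(N)+\hat Z_N.$$

By lemma A.2 and (18),

$$\hat Z_N=c_n+Z_N+o_p(a_n),\qquad U_N=c_n+\Delta(N)+d_N+H_N+o_p(a_n).$$

Divide $I_n$ into consecutive blocks of length of order $M^{1/2}$, and let $\bar U_N$ be the average of $U$ over the block containing $N$. By lemma A.5(ii), each block average of $b_N^\circ$ has norm $O(M^{9/20})$. The block averages of $d_N$ and $H_N$ are therefore $o_p(M^{1/2})$, uniformly. Since $\Delta$ has bounded slope,

$$\bar U_N=c_n+\Delta(N)+o_p(a_n),$$

with the same $c_n$ as for $U_N$.

Let $\bar N$ minimize $\bar U_N$, and put $U_N^\circ=U_N-\bar U_{\bar N}$ and $\hat a=(3D\bar N\log\bar N)^{1/2}$. Then $\hat a/a_n\to1$ in probability, and

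$$U_N^\circ=\Delta(N)+d_N+H_N+o_p(a_n).$$

Let $N_1$ minimize $\bar U_N+\hat Z_N$, and let $N_2$ minimize $U_N$. Select $N_2$ if $U_{N_2}^\circ<-(m^{-1/2}+\varepsilon)\hat a$, and $N_1$ otherwise.

*Step 2 (its regret).* The following relations hold up to terms $o_p(a_n)$. Off $\mathcal E$, (18) and (19) give

$$L^\circ(N)\ge-\gamma^{1/2}a_n,\qquad U_N^\circ\ge-m^{-1/2}a_n.$$

On $\mathcal E$, (22) gives $|L^\circ(N)-U_N^\circ|\le\varepsilon a_n$.

By (19), $\Delta(N_1)+Z_{N_1}=-\gamma^{1/2}a_n$. By (20) and (22), $N_1$ therefore lies within $M^{4/5}$ of $N^\circ$ and outside $\mathcal E$. Hence $L^\circ(N_1)=-\gamma^{1/2}a_n$.

If $N_1$ is selected, then every candidate has $L^\circ(N)\ge-(m^{-1/2}+2\varepsilon)a_n$. The regret is at most $(\kappa_p+2\varepsilon)a_n$.

If $N_2$ is selected, then $N_2\in\mathcal E$, and its loss is within $2\varepsilon a_n$ of the smallest loss on $\mathcal E$. Also $L^\circ(N_2)\le-m^{-1/2}a_n$, which is below all values off $\mathcal E$. The regret is at most $2\varepsilon a_n$. ∎

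### A.6. Proof of theorem 4

(i) By (8) and lemma A.1(i), $\max_N(|Z_N|+|H_N|)\le C(M\log n)^{1/2}$ with probability tending to one. The claim follows from (9).

(ii) Take $\zeta=0$ in (14), so that $d_N=o(a_n)$. By (18) and (19),

$$\min_NL^\circ(N)=-\{\gamma^{1/2}+o_p(1)\}a_n.$$

A non-random candidate has $Z_N=O_p(M^{1/2})$ and $\Delta(N)\ge0$, which proves the assertion about such candidates.

Put $\sigma(s)=(s^2\gamma+1/m)^{1/2}$. By (18) and (19),

$$Z_{\hat N}-H_{\hat N}-\Delta(\hat N)=\{\sigma(1)+o_p(1)\}a_n.$$

Comparison with (19) for $\lambda=1/2$ gives $\Delta(\hat N)=o_p(a_n)$. Comparison with (19) for general $s$ gives

$$(s-1)Z_{\hat N}/a_n\le\sigma(s)-\sigma(1)+o_p(1).$$

Letting $s\to1$ from both sides shows that $Z_{\hat N}/a_n\to\sigma'(1)=\gamma/(\gamma+1/m)^{1/2}$ in probability. Substitution in (18) gives the stated limit. ∎
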